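# Conditioning as Intervening in Absolutely Stable Linear Structural Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine on which directed graphs (digraphs) a linear causal model can have all its regression functions within bounded distance of the corresponding interventional means. The answer is absolute stability, $\rho(|\mathbf B|)<1$, a constraint recently introduced for cyclic causal discovery. If it holds, Laplace shocks with suitable scales make the most likely outcome after *observing* any set of variables equal to the expected outcome after *setting* them, and the regression bias is bounded. If it fails, the bias grows at least linearly for every choice of independent, centered, unbounded shocks. The same dichotomy holds for time series. As a consequence, interventional distributions are identifiable among models with bounded bias, even with an unknown digraph, feedback, and any number of hidden nodes. With Laplace shocks, least squares on the largest observations estimates causal effects at a polynomial rate. Its exponent is minimax optimal when the hidden shocks are otherwise unspecified.

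## 1 INTRODUCTION

Observing $x=a$ and setting $x=a$ generally lead to different predictions [Pearl, 2009]. The two agree under graphical conditions such as the absence of back-door paths. Feedback and hidden common causes violate these conditions, and in a linear Gaussian model the resulting bias is proportional to $a$.

Misiakos and Püschel [2026] proposed StableSpIn for learning cyclic linear structural equation models (SEMs). It rests on two assumptions with separate motivations. The shocks are sparse and are modeled as Laplace variables. The adjacency matrix is *absolutely stable*, which is a tractable sufficient condition for stability and contractive cycles.

We show that the two assumptions are linked by a question that, to our knowledge, has not been asked: *on which digraphs can the shocks be distributed so that conditioning reproduces every intervention up to a bounded error?* In such a model, each sufficiently large observation acts as an experiment. The question mentions neither a spectral radius nor a particular distribution. Yet these digraphs are exactly the absolutely stable ones, and Laplace shocks work whenever any shocks do.

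Our contributions are the following:

- We prove that $\rho(|\mathbf B|)=1$ separates bounded from linear bias. The negative half covers all independent, centered, unbounded shocks, and both halves extend to time series.
- For shock densities proportional to $\exp(-|t/\beta_i|^\alpha)$, we characterize the parameters with bounded bias and compute the sharp bound in the Laplace case. We also show that neither Gaussian nor power-law shocks give bounded bias on a cycle.
- We derive identifiability without causal sufficiency, together with an estimator whose rate exponent is minimax optimal.

## 2 BACKGROUND: OBSERVATIONS AND INTERVENTIONS

Let $\mathbf B$ be the weighted adjacency matrix of a digraph on $V=\{1,\dots,d\}$, where $B_{il}$ is the weight of $i\to l$ and $B_{ii}=0$. We write $|\mathbf B|$ and $|\mathbf B|^{\odot\alpha}$ for the entrywise absolute value and its entrywise power, $\rho$ for the spectral radius, and $\|\cdot\|_\infty$ for the largest absolute row sum. A cycle is *contractive* if the product of its weights has modulus below one.

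### 2.1 LINEAR STRUCTURAL CAUSAL MODELS

**Linear SEM** A row vector $\mathbf x$ follows the SEM if
$$\mathbf x=\mathbf x\mathbf B+\mathbf s. \tag{1}$$
We assume that $\mathbf A=\mathbf I-\mathbf B$ is invertible and put $\mathbf G=\mathbf A^{-1}$. **Throughout, the shocks $s_i$ are independent, have mean zero, and have unbounded support.** With bounded shocks, every bias would be trivially bounded.

**SVAR** The structural vector autoregression (SVAR) is
$$\mathbf x_t=\mathbf x_t\mathbf B_0+\mathbf x_{t-1}\mathbf B_1+\dots+\mathbf x_{t-k}\mathbf B_k+\mathbf s_t,\qquad 0\le t<T. \tag{2}$$
Here $T>k$, $\mathbf x_t=\mathbf 0$ for $t<0$, $\mathbf B_0$ has zero diagonal, and $\mathbf I-\mathbf B_0$ is invertible. The law of $s_{t,i}$ may depend on $i$ but not on $t$. We regard (2) as an SEM on the nodes $(i,t)$.

### 2.2 REGRESSION BIAS

**Interventions** Let $\emptyset\ne S\subsetneq V$ and $U=V\setminus S$. The intervention $\mathrm{do}(\mathbf x_S=\mathbf a)$ replaces the equations of $S$ by $\mathbf x_S=\mathbf a$. It is well defined when $\mathbf A_{UU}$ is invertible, which always holds for $|U|=1$. In that case we set
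$$\boldsymbol\Theta=\mathbf B_{SU}\mathbf A_{UU}^{-1},\qquad \mathbf H=\mathbf A_{UU}^{-1}\mathbf B_{US}.$$
We solve the equations of $U$ for $\mathbf x_U$ and substitute the result into those of $S$. Since $\mathbf G_{SS}$ is the inverse of the Schur complement of $\mathbf A_{UU}$, this gives
$$\mathbf x_U=\mathbf x_S\boldsymbol\Theta+\mathbf s_U\mathbf A_{UU}^{-1},\qquad \mathbf x_S=(\mathbf s_S+\mathbf s_U\mathbf H)\,\mathbf G_{SS}. \tag{3}$$
The first identity remains valid under the intervention, so $\mathbb E[\mathbf x_U\mid\mathrm{do}(\mathbf x_S=\mathbf a)]=\mathbf a\boldsymbol\Theta$.

**Bounded bias** The regression bias is
$$\Delta_S(\mathbf a)=\mathbb E[\mathbf x_U\mid\mathbf x_S=\mathbf a]-\mathbf a\boldsymbol\Theta=\mathbb E[\mathbf s_U\mid\mathbf x_S=\mathbf a]\,\mathbf A_{UU}^{-1}. \tag{4}$$

**Definition 2.1.** An SEM has *bounded bias* if, for every $S$, the intervention is well defined and $\Delta_S(\mathbf x_S)$ is essentially bounded.

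**Example 2.2.** For $d=2$ and $B_{12}=B_{21}=1/2$, setting $x_2=a$ gives $x_1$ the mean $a/2$. With i.i.d. Gaussian shocks, $\mathbb E[x_1\mid x_2=a]=4a/5$. With i.i.d. Laplace$(0,1)$ shocks, Theorem 3.2 shows that the conditional mode is exactly $a/2$ and that the conditional mean is within $4/3$ of it, for every $a$.

## 3 METHODOLOGY

We first locate the threshold for bounded bias and describe the shocks that attain it. We then turn to time series, hidden nodes, and estimation. Complete proofs are in Appendix A.

**The threshold** Our main result is the following dichotomy.

**Theorem 3.1.** *Consider the SEM (1).*

*(a) If $\rho(|\mathbf B|)<1$, then shocks $s_i\sim\mathrm{Laplace}(0,\beta_i)$ give bounded bias for a nonempty open set of scale vectors $\boldsymbol\beta$.*

*(b) If $\rho(|\mathbf B|)\ge1$, there is $\varepsilon>0$, depending only on $\mathbf B$, with the following property. For every choice of shock laws there is a node $i$ such that, for $S=V\setminus\{i\}$,*
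$$\mathbb P\big(|\Delta_S(\mathbf x_S)|>\varepsilon\|\mathbf x_S\|_1+C\big)>0\quad\text{for every }C.$$

*Proof sketch.* Part (a) follows from Theorem 3.2. For (b), we use a Perron vector of $|\mathbf B|$ to form a weighted sum $Z$ of independent copies of the shocks. The weights are chosen so that each copy enters $Z$ only through the noisy traces it leaves on its children. If the bias were small, no copy could be large on average given $Z>z$, however large $z$ is. This is impossible, since the copies sum to $Z$. See Appendix A.2. $\square$

**Sparse shocks** Let $s_i$ have density proportional to $\exp(-|t/\beta_i|^\alpha)$. The case $\alpha=1$ is Laplace, and smaller $\alpha$ gives sparser shocks. Define
$$r_\alpha=\max_i\sum_l\left|\frac{B_{il}\,\beta_i}{\beta_l}\right|^\alpha .$$

**Theorem 3.2.** *Let $0<\alpha\le1$.*

*(a) The SEM has bounded bias if and only if $r_\alpha<1$. Such scales exist if and only if $\rho(|\mathbf B|^{\odot\alpha})<1$. They exist for every $\alpha\in(0,1]$ if and only if the cycles of $\mathbf B$ are vertex-disjoint and contractive.*

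*(b) If $r_\alpha<1$, then for all $S$ and $\mathbf a$, the unique mode of $\mathbf x_U$ given $\mathbf x_S=\mathbf a$ is the interventional mean $\mathbf a\boldsymbol\Theta$.*

*(c) If $\alpha=1$ and $r_1<1$, then for all $S$ and $i\in U$,*
$$\sup_{\mathbf a}\big|\mathbb E[s_i\mid\mathbf x_S=\mathbf a]\big|=\frac{2\beta_ih_i}{1-h_i^2},\qquad h_i=\sum_{l\in S}|H_{il}|\frac{\beta_i}{\beta_l}\le r_1. \tag{5}$$

*Proof sketch.* The condition $r_\alpha<1$ implies that explaining $\mathbf x_S$ by a shock outside $S$ always costs more log-likelihood than it saves inside $S$. See Appendix A.1. $\square$

Thus $\alpha$ interpolates between two known model classes: the disjoint contractive cycles of Lacerda et al. [2008] as $\alpha\to0$, and the absolutely stable digraphs at $\alpha=1$. For $\alpha>1$ only the empty digraph remains, by the next result.

**Proposition 3.3.** *In an SEM with bounded bias, every node $l$ with a parent satisfies $\mathbb P(|s_l|>t)\ge e^{-Ct}$ for some $C$ and all large $t$. Every shock on a cycle has finite moments of all orders.*

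**Time series** StableSpIn constrains only $\mathbf B_0$. For bounded bias, the lagged effects count equally. Let $\bar{\mathbf B}=|\mathbf B_0|+\dots+|\mathbf B_k|$.

**Theorem 3.4.** *If $\rho(\bar{\mathbf B})<1$, there are Laplace scales $\beta_1,\dots,\beta_d$ and $r<1$ such that the SVAR (2) has $r_1\le r$, and hence bounded bias, for every $T$. If $\rho(\bar{\mathbf B})\ge1$, the conclusion of Theorem 3.1(b) holds for the SVAR, with $\varepsilon$ depending only on $\mathbf B_0,\dots,\mathbf B_k$ and $T$.*

**Identifiability** A regression function involves only the variables that appear in it. The remaining nodes therefore need not be observed, or even known to exist.

**Corollary 3.5.** *Consider two SEMs with bounded bias, possibly of different sizes, that induce the same law on a common set $O$ of observed nodes. Then they induce the same law of $\mathbf x_O$ under every intervention on a subset of $O$.*

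Hidden nodes may be confounders, mediators, or members of cycles. By Theorem 3.4, they may also be the unrecorded time steps of an undersampled series.

**Estimation** Fix observed nodes $i\ne j$ and take $S=\{i\}$ in (3). Then
$$x_i=\xi+u,\qquad x_j=\theta x_i+w, \tag{6}$$
where $\theta$ is the causal effect of $i$ on $j$, and $\xi=G_{ii}s_i$ is independent of $(u,w)$. For $0<r<1$, let $\mathcal P(r,M)$ consist of the absolutely stable SEMs, of any size, with
$$\xi\sim\mathrm{Laplace}(0,1),\qquad \mathbb E\big[(1+w^2)e^{|u|/r}\big]\le M.$$
The other shock laws are unspecified. After a change of units, every Laplace SEM with $r_1<r$ lies in such a class, with $M$ depending only on $r_1$, $r$, and the variances of $u$ and $w$ (Lemma A.3).

Put $\nu=(1-r)/(2-r)$. Given $N$ independent samples of $(x_i,x_j)$, keep the $n=\lceil N^{2\nu}\rceil$ samples with the largest $x_i$. Let $\hat\theta$ be their least-squares slope, fitted with an intercept.

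**Theorem 3.6.** *(a) There are $C$ and $N_0$, depending only on $r$ and $M$, such that throughout $\mathcal P(r,M)$, for $N\ge N_0$ and $z>0$,*
$$\mathbb P\big(|\hat\theta-\theta|>zN^{-\nu}\big)\le Cz^{-2}+3e^{-n/32}.$$

*(b) There is $M_0(r)$ such that, for all $M\ge M_0(r)$ and $\delta>0$,*
$$\liminf_{N\to\infty}\ \inf_{\tilde\theta}\ \sup_{\mathcal P(r,M)}\mathbb P\big(|\tilde\theta-\theta|\ge N^{-\nu-\delta}\big)\ge\tfrac12,$$
*where $\tilde\theta$ ranges over all estimators based on the $N$ samples.*

*Proof sketch.* The bias at $x_i=t$ approaches a constant at rate $e^{-(1/r-1)t}$, and $n$ balances this error against the variance. For (b), finitely many hidden confounders imitate a change of $\theta$ except in the far tail. See Appendix A.4. $\square$

## 4 RELATED WORK

**Stability in cyclic models** Lacerda et al. [2008] use stability to select among equivalent models with disjoint cycles, and Drton et al. [2025] characterize the equivalence classes of general digraphs. Misiakos and Püschel [2026] prove identifiability under contractive cycles, assuming causal sufficiency and no undersampling. They use absolute stability as a sufficient condition. Theorem 3.1 identifies a causal property for which it is also necessary.

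The same spectral condition governs asynchronous iterations [Chazan and Miranker, 1969] and walk-summable Gaussian models [Malioutov et al., 2006]. For $\alpha=1$, our Lemma A.1 is a standard diagonal-dominance argument [Berman and Plemmons, 1994]. The doubling of nodes to remove signs in Lemma A.2 follows the graph-cover idea of Ruozzi and Tatikonda [2013].

**Hidden variables** With hidden nodes, non-Gaussianity generally leaves several candidate effects [Hoyer et al., 2008, Salehkaleybar et al., 2020]. For cyclic models, Dai et al. [2026] characterize the equivalent digraphs. Boushehrian et al. [2026] give conditions for generic identifiability when the digraph is known and hidden nodes have no observed parents. Corollary 3.5 needs no genericity, no knowledge of the digraph, and no restriction on where hidden nodes lie. It relies instead on a quantitative assumption about weights and shocks.

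**Causal inference from tails** The idea that bias can vanish in the tails is established and goes back at least to identification at infinity [Chamberlain, 1986]. Gnecco et al. [2021] and Engelke et al. [2025] study extremes of acyclic causal models, and Wang and Miao [2024] identify effects from extreme quantiles when the error is light-tailed. Closest to our estimator are Bodik and Thams [2026], who use heavy-tailed outliers as quasi-exogenous variation, and Leimenstoll and Schienle [2026], who show in acyclic models that lighter-tailed confounders become negligible.

We ask when tails can remove the bias for all conditioning sets at once. Around a cycle, tails cannot become strictly heavier at every step, and Proposition 3.3 excludes power laws there. Scalar precursors of our arguments are the bounded influence of a Laplace prior [Pericchi and Smith, 1992] and the tail lemma of Breiman [1965]. The form of the rate in Theorem 3.6 is familiar from tail-index estimation [Hall and Welsh, 1984].

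## 5 EXAMPLES

**Stability and contractive cycles do not suffice** Let $d=3$, $B_{12}=B_{13}=1$, $B_{21}=0.6$, and $B_{31}=-0.6$, with no other edges. Both cycles are contractive and $\mathbf B^3=\mathbf 0$, but $\rho(|\mathbf B|)=\sqrt{1.2}$. By Theorem 3.1(b), some regression has a linearly growing bias whatever the shocks are.

**Identifiability fails just above $r_1=1$** Take i.i.d. Laplace shocks, a hidden source $x_0=s_0$, and $x_1=x_0+s_1$. For $0<\gamma<1$, compare
$$x_2=\gamma x_0+s_2\qquad\text{and}\qquad x_2=\gamma x_1-\gamma x_0+s_2.$$
Exchanging $s_0$ and $s_1$, as in Hoyer et al. [2008], shows that both models give the same law of $(x_1,x_2)$. Both have $r_1=1+\gamma$, yet the effects of $x_1$ on $x_2$ are $0$ and $\gamma$.

## 6 LIMITATIONS

First, absolute stability guarantees that suitable scales exist, and the actual scales may differ from them. For i.i.d. Laplace shocks, the exact condition is $\|\mathbf B\|_\infty<1$. Second, Theorem 3.1(b) exhibits one biased regression, and others may remain unbiased. Third, Theorem 3.2 does not cover shocks with an atom at zero. Fourth, the estimator needs a valid $r$, and its rate is slow when $r$ is near one. Finally, the lower bound uses non-Laplace hidden shocks, so faster rates may be possible when all shocks are known to be Laplace. We report no experiments.

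## 7 CONCLUSION

Absolute stability characterizes the digraphs on which, for some shock distribution, conditioning reproduces all interventions up to a bounded error. Laplace shocks attain this on every such digraph. In the resulting models, causal effects are the slopes of regression functions at infinity and can be estimated despite feedback and hidden variables.

## References

A. Berman and R. J. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

J. Bodik and N. Thams. Extreme proxies for causal identification: deconfounding with outliers. arXiv:2610.34002, 2026.

A. Boushehrian, S. Salehkaleybar, and N. Kiyavash. Causal effect identifiability in linear structural causal models with cycles. arXiv:2612.18781, 2026.

L. Breiman. On some limit theorems similar to the arc-sin law. *Theory of Probability and Its Applications*, 10, 1965.

G. Chamberlain. Asymptotic efficiency in semi-parametric models with censoring. *Journal of Econometrics*, 32, 1986.

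D. Chazan and W. Miranker. Chaotic relaxation. *Linear Algebra and Its Applications*, 2, 1969.

H. Dai, I. Albrecht, P. Spirtes, and K. Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: characterization and learning. In *ICLR*, 2026.

M. Drton, M. Garrote-López, N. Nikov, E. Robeva, and Y. S. Wang. Causal discovery for linear non-Gaussian models with disjoint cycles. In *UAI*, 2025.

S. Engelke, N. Gnecco, and F. Röttger. Extremes of structural causal models. arXiv:2503.06536, 2025.

N. Gnecco, N. Meinshausen, J. Peters, and S. Engelke. Causal discovery in heavy-tailed models. *Annals of Statistics*, 49, 2021.

P. Hall and A. H. Welsh. Best attainable rates of convergence for estimates of parameters of regular variation. *Annals of Statistics*, 12, 1984.

P. O. Hoyer, S. Shimizu, A. J. Kerminen, and M. Palviainen. Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *International Journal of Approximate Reasoning*, 49, 2008.

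G. Lacerda, P. Spirtes, J. Ramsey, and P. O. Hoyer. Discovering cyclic causal models by independent components analysis. In *UAI*, 2008.

L. Leimenstoll and M. Schienle. Identification and inference for causal effects in extremes under general conditions. arXiv:2608.22957, 2026.

D. M. Malioutov, J. K. Johnson, and A. S. Willsky. Walk-sums and belief propagation in Gaussian graphical models. *JMLR*, 7, 2006.

P. Misiakos and M. Püschel. Learning stable digraphs from sparse-input linear structural causal models. 2026.

J. Pearl. *Causality*. Cambridge University Press, 2009.

L. R. Pericchi and A. F. M. Smith. Exact and approximate posterior moments for a normal location parameter. *Journal of the Royal Statistical Society B*, 54, 1992.

N. Ruozzi and S. Tatikonda. Message-passing algorithms for quadratic minimization. *JMLR*, 14, 2013.

S. Salehkaleybar, A. Ghassami, N. Kiyavash, and K. Zhang. Learning linear non-Gaussian causal models in the presence of latent variables. *JMLR*, 21, 2020.

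R. Wang and W. Miao. Extreme-based causal effect identification and inference with endogenous exposures and a light-tailed error. arXiv:2408.06211, 2024.

## A THEORETICAL ANALYSIS

We use Chebyshev's association inequality: a nondecreasing and a nonincreasing function of one real random variable have nonpositive covariance.

### A.1 SPARSE SHOCKS

Let $\mathbf P=|\mathbf B|^{\odot\alpha}$, and let $\mathbf v$ be the column vector with entries $v_i=\beta_i^{-\alpha}$. Write $r=r_\alpha=\max_i(\mathbf P\mathbf v)_i/v_i$.

**Lemma A.1.** *If $r<1$, then for every $S$ the matrix $\mathbf A_{UU}$ is invertible and $|\mathbf H|^{\odot\alpha}\mathbf v_S\le r\,\mathbf v_U$.*

*Proof.* Each $|B_{il}\beta_i/\beta_l|$ is below one, so $\rho(|\mathbf B|)\le r_1\le r<1$. Hence $\mathbf A_{UU}$ is invertible and $\mathbf H=\sum_{m\ge0}\mathbf B_{UU}^m\mathbf B_{US}$. Since $\rho(\mathbf P)\le r$, subadditivity of $|\cdot|^\alpha$ gives
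$$|\mathbf H|^{\odot\alpha}\le\sum_{m\ge0}\mathbf P_{UU}^m\mathbf P_{US}=(\mathbf I-\mathbf P_{UU})^{-1}\mathbf P_{US}.$$
Moreover,
$$\mathbf P_{US}\mathbf v_S\le(r\mathbf I-\mathbf P_{UU})\mathbf v_U\le r(\mathbf I-\mathbf P_{UU})\mathbf v_U.$$
Multiplying by the nonnegative matrix $(\mathbf I-\mathbf P_{UU})^{-1}$ proves the claim. $\square$

*Proof of Theorem 3.2.* Put $\mathbf c=\mathbf a\mathbf G_{SS}^{-1}$. By (3), the density of $\mathbf s_U$ given $\mathbf x_S=\mathbf a$ is proportional to $e^{-\Phi}$, where
$$\Phi(\mathbf z)=\sum_{i\in U}v_i|z_i|^\alpha+\Psi(\mathbf z),\qquad \Psi(\mathbf z)=\sum_{l\in S}v_l\,|c_l-(\mathbf z\mathbf H)_l|^\alpha .$$
Its mean is continuous in $\mathbf a$ by dominated convergence, and $\mathbf x_S$ has a positive density. Suprema and essential suprema therefore agree.

*Sufficiency and part (b).* Let $r<1$ and $h_i=\sum_{l\in S}|H_{il}|^\alpha v_l/v_i$. Then $h_i\le r$ by Lemma A.1, and subadditivity gives
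$$|\Psi(\mathbf z)-\Psi(\mathbf z')|\le\sum_{i\in U}h_iv_i|z_i-z_i'|^\alpha. \tag{7}$$
Thus $\Phi(\mathbf z)-\Phi(\mathbf 0)\ge(1-r)\sum_iv_i|z_i|^\alpha$, and the unique mode is $\mathbf s_U=\mathbf 0$. By (3), this proves (b).

Now condition also on the coordinates of $\mathbf s_U$ other than $i$. By (7), the conditional mean of $|s_i|$ is at most
$$\int|t|\,e^{-(1-r)v_i|t|^\alpha}dt\Big/\int e^{-(1+r)v_i|t|^\alpha}dt .$$
This does not depend on the conditioning values, so the bias (4) is bounded.

*Necessity.* Suppose $v'=(\mathbf P\mathbf v)_i\ge v_i$. Take $U=\{i\}$, so that $\mathbf H=\mathbf B_{iS}$, and take $\mathbf c=R\,\mathbf B_{iS}$ with $R>0$. Then $\Phi(t)=v_i|t|^\alpha+v'|R-t|^\alpha$. For $t\ge R/2$,
$$\Phi(R-t)-\Phi(t)=(v'-v_i)\big(|t|^\alpha-|R-t|^\alpha\big)\ge0 .$$
The density at $t$ is thus at least the density at its mirror image about $R/2$. Hence the bias is at least $R/2$, and $R$ is arbitrary.

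*Existence of scales.* We always have $\rho(\mathbf P)\le r$. Conversely, if $\rho(\mathbf P)<1$, then $\mathbf v=(\mathbf I-\mathbf P)^{-1}\mathbf 1$ is positive and satisfies $\mathbf P\mathbf v=\mathbf v-\mathbf 1$, so $r<1$. This condition is open in $\boldsymbol\beta$, which also proves Theorem 3.1(a).

Suppose $\rho(|\mathbf B|^{\odot\alpha})<1$ for all $\alpha\in(0,1]$. Letting $\alpha\to0$ shows that the $0/1$ adjacency matrix has spectral radius at most one. By strict monotonicity of the Perron root of an irreducible matrix, each strong component is then a single node or a single cycle. For such digraphs, a cycle of length $\ell$ and weight product $p$ contributes the spectral radius $|p|^{\alpha/\ell}$. This is below one exactly when the cycle is contractive, which completes (a).

*Part (c).* Fix the coordinates other than $i$. By (7), $\Psi$ is $h_iv_i$-Lipschitz in $z_i$. The conditional density of $s_i$ therefore has a nonincreasing ratio to the density proportional to $e^{-v_i|t|+h_iv_it}$, whose mean is $2\beta_ih_i/(1-h_i^2)$. By association, the conditional mean is at most this value. The lower bound is symmetric.

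For equality, choose signs $\varsigma_l$ with $\varsigma_lH_{il}=|H_{il}|$, set $c_l=R\varsigma_l$, and let $R\to\infty$. Then
$$\Psi(\mathbf z)-\Psi(\mathbf 0)\to-\sum_{l\in S}v_l\varsigma_l(\mathbf z\mathbf H)_l .$$
The limit is linear in $\mathbf z$, with coefficient $-h_iv_i$ on $z_i$. The limiting density is therefore a product whose $i$-th factor is the tilted density above. By (7), dominated convergence applies to the means. $\square$

### A.2 LINEAR BIAS AT AND ABOVE THE THRESHOLD

We treat the SVAR. The SEM is the case $k=0$, $T=1$. Let $\mu_l$ be the shock law of node $l$, and put
$$J_i=\{(l,\tau):(\mathbf B_\tau)_{il}\ne0\},\qquad D=\max_i\sum_{(l,\tau)\in J_i}\big(1+|(\mathbf B_\tau)_{il}|\big).$$
Note that $(i,0)\notin J_i$. The traces of $s_{0,i}$ on its children form the vector
$$\mathbf c^i=\big(s_{\tau,l}+(\mathbf B_\tau)_{il}\,s_{0,i}\big)_{(l,\tau)\in J_i}.$$

**Lemma A.2.** *Let $\rho=\rho(\bar{\mathbf B})\ge1$ and $0\le\varepsilon<1/D$. There is no constant $C$ such that*
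$$\big|\mathbb E[s_{0,i}\mid\mathbf c^i]\big|\le\varepsilon\|\mathbf c^i\|_1+C\quad\text{almost surely, for every }i. \tag{8}$$

*Proof.* Assume (8). By the Perron–Frobenius theorem, there is a nonzero $\mathbf v\ge\mathbf 0$ with $\bar{\mathbf B}\mathbf v=\rho\mathbf v$.

*Step 1: weighted copies.* Consider indices $\omega=(i,m,\varsigma,q)$ with a node $i\in V$, a level $m$, a sign $\varsigma\in\{\pm1\}$, and a residue $q$ modulo $k+1$. If $\rho>1$, the level ranges over $\{0,1,2,\dots\}$ and $m^+=m+1$. If $\rho=1$, the only level is $m=0$ and $m^+=0$. In both cases $\rho^{-m^+}=\rho^{-m-1}$.

Give $\omega$ the weight $t_\omega=\varsigma\rho^{-m}v_i$, so that $\sum_\omega|t_\omega|<\infty$. For $(l,\tau)\in J_i$, define the child
$$\omega[l,\tau]=\big(l,\ m^+,\ \varsigma\,\mathrm{sign}(\mathbf B_\tau)_{il},\ q+\tau\big).$$
The first and last entries show that the children of $\omega$ are distinct from each other and from $\omega$. Their weights satisfy
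$$\sum_{(l,\tau)\in J_i}(\mathbf B_\tau)_{il}\,t_{\omega[l,\tau]}=\varsigma\rho^{-m-1}(\bar{\mathbf B}\mathbf v)_i=t_\omega. \tag{9}$$

Take independent variables $\sigma_\omega\sim\mu_i$, let $K=\sup_\omega\mathbb E|\sigma_\omega|<\infty$, and set
$$Z=\sum_\omega t_\omega\sigma_\omega .$$
The series converges absolutely, almost surely and in $L^1$. Some $v_i$ is positive and both signs occur, so one summand is unbounded above. By independence, so is $Z$. Fix $z$ and let $F=\{Z>z\}$, which has positive probability.

*Step 2: each copy enters $Z$ only through its traces.* Let $\mathbf c^\omega$ have entries $c^\omega_{l,\tau}=\sigma_{\omega[l,\tau]}+(\mathbf B_\tau)_{il}\sigma_\omega$. Then $(\sigma_\omega,\mathbf c^\omega)$ has the law of $(s_{0,i},\mathbf c^i)$. By (9),
$$Z=\sum_{(l,\tau)\in J_i}t_{\omega[l,\tau]}\,c^\omega_{l,\tau}+Z_\omega ,$$
where $Z_\omega$ collects the summands other than $\omega$ and its children. Thus $F$ is determined by $(\mathbf c^\omega,Z_\omega)$, and $Z_\omega$ is independent of $(\sigma_\omega,\mathbf c^\omega)$. It follows that
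$$\mathbb E[\sigma_\omega\mid F]=\mathbb E\big[\,\mathbb E[\sigma_\omega\mid\mathbf c^\omega]\,\big|\,F\big].$$
Let $Y=\sup_\omega\mathbb E[\,|\sigma_\omega|\mid F]$, which is at most $K/\mathbb P(F)$ and hence finite. By (8) and the triangle inequality,
$$\big|\mathbb E[\sigma_\omega\mid F]\big|\le\varepsilon DY+C. \tag{10}$$

*Step 3: absolute values.* Write $|\sigma_\omega|=\varsigma\sigma_\omega+2(\varsigma\sigma_\omega)^-$. With the other copies fixed, $\mathbb 1_F$ is nondecreasing in $\varsigma\sigma_\omega$, while the negative part is nonincreasing. Association and $\mathbb E\sigma_\omega=0$ give
$$2\,\mathbb E[(\varsigma\sigma_\omega)^-\mid F]\le2\,\mathbb E[(\varsigma\sigma_\omega)^-]=\mathbb E|\sigma_\omega|\le K.$$
Together with (10), this yields $Y\le\varepsilon DY+C+K$. Therefore
$$z\le\mathbb E[Z\mid F]\le\frac{C+K}{1-\varepsilon D}\sum_\omega|t_\omega| .$$
The right side does not depend on $z$, a contradiction. $\square$

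*Proof of Theorems 3.1(b) and 3.4.* Let $\rho(\bar{\mathbf B})\ge1$, let $\mathbf G$ belong to the SEM on all nodes $(i,t)$, and fix $0<\varepsilon<1/(D\|\mathbf G\|_\infty)$. Suppose that for every $i$, with $S$ the complement of the node $(i,0)$, we have $|\Delta_S(\mathbf x_S)|\le\varepsilon\|\mathbf x_S\|_1+C$ almost surely.

By (3), $\mathbf x_S$ is an invertible linear image of $\mathbf c=\mathbf s_S+s_{0,i}\mathbf H$, and $\|\mathbf x_S\|_1\le\|\mathbf G\|_\infty\|\mathbf c\|_1$. By (4), $\Delta_S(\mathbf x_S)=\mathbb E[s_{0,i}\mid\mathbf c]$. The vector $\mathbf c$ consists of $\mathbf c^i$ and of integrable shocks independent of $\mathbf c^i$. Taking conditional expectations given $\mathbf c^i$ yields (8) with slope $\varepsilon\|\mathbf G\|_\infty<1/D$. This contradicts Lemma A.2.

If instead $\rho(\bar{\mathbf B})<1$, take $\mathbf v=(\mathbf I-\bar{\mathbf B})^{-1}\mathbf 1$ and $\beta_i=1/v_i$. For every $T$ we have $r_1\le\max_i(\bar{\mathbf B}\mathbf v)_i/v_i<1$, and Theorem 3.2 applies. $\square$

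### A.3 TAILS AND IDENTIFIABILITY

*Proof of Proposition 3.3.* Let $b=B_{il}\ne0$. For a sign $\varsigma$, put $X=\varsigma s_i$ and $Y=\varsigma s_l/b$. By (3), $X+Y$ is a function of $\mathbf x_{V\setminus\{i\}}$. Bounded bias thus gives a constant $C$ with $\mathbb E[(X-C)\mathbb 1\{X+Y>z\}]\le0$ for all $z$. Splitting $X-C$ into its positive and negative parts, we obtain for $t>C$
$$(t-C)\,\mathbb P(X>t)\,\mathbb P(Y>z-t)\le\mathbb E[(C-X)^+]\;\mathbb P(Y>z-C). \tag{11}$$

Choose $\varsigma$ so that $X$ is unbounded above, and take $t=C+1$. Then $\mathbb P(Y>y+1)\ge c\,\mathbb P(Y>y)$ for some $c>0$ and all $y$. Iterating proves the first claim.

Next take $z=t$ in (11) for both signs. Since $Y$ is centered and nondegenerate, $\mathbb P(Y>0)>0$. Hence, for large $t$,
$$\mathbb P(|s_i|>t)\le C't^{-1}\,\mathbb P(|s_l|>|b|t/2).$$
A tail bound $O(t^{-p})$ at a node therefore gives $O(t^{-p-1})$ at each of its parents. Traversing a cycle backwards repeatedly makes $p$ arbitrarily large. $\square$

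*Proof of Corollary 3.5.* Fix $\emptyset\ne S\subsetneq O$, and let $\boldsymbol\Theta'$ consist of the columns of $\boldsymbol\Theta$ indexed by $O\setminus S$. Then $\mathbb E[\mathbf x_{O\setminus S}\mid\mathbf x_S]-\mathbf x_S\boldsymbol\Theta'$ is bounded. No other matrix has this property: a nonzero linear combination of the entries of $\mathbf x_S$ is a nonzero combination of independent unbounded shocks, and so is unbounded. Hence the law of $\mathbf x_O$ determines $\boldsymbol\Theta'$. By (3), the interventional law of $\mathbf x_{O\setminus S}$ is the observational law of $\mathbf x_{O\setminus S}+(\mathbf a-\mathbf x_S)\boldsymbol\Theta'$. $\square$

### A.4 ESTIMATION

Let $\kappa=1/r-1$, so that $\kappa(1-2\nu)=\nu$.

**Lemma A.3.** *A Laplace SEM with $r_1<r$ and $\xi\sim\mathrm{Laplace}(0,1)$ lies in $\mathcal P(r,M)$ for some $M$ depending only on $r_1$, $r$, $\mathrm{Var}(u)$, and $\mathrm{Var}(w)$.*

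*Proof.* By (3) and Lemma A.1, $u=\sum_la_l\sigma_l$ with independent standard Laplace variables $\sigma_l$ and $|a_l|\le r_1$. For $r'=(r_1+r)/2$,
$$\log\mathbb Ee^{\pm u/r'}=-\sum_l\log\Big(1-\frac{a_l^2}{r'^2}\Big)\le\frac{\mathrm{Var}(u)}{2(r'^2-r_1^2)} .$$
The variable $w$ has the same form, with coefficients at most $\sqrt{\mathrm{Var}(w)/2}$ in modulus. The same computation bounds an exponential moment of $w$, and hence all its moments. Hölder's inequality finishes the proof. $\square$

*Proof of Theorem 3.6(a).* Constants depend only on $r$ and $M$. For $q=0,1,2$, let $F_q(t)=\mathbb E[w^qe^{t-|t-u|}]$. By (6), $x_i$ has density $\frac12e^{-t}F_0(t)$, and $\mathbb E[w^q\mid x_i=t]=F_q(t)/F_0(t)$.

The factor $e^{t-|t-u|}$ equals $e^u$ for $u\le t$. For $u>t$, it differs from $e^u$ by at most $e^u\le e^{u/r}e^{-\kappa t}$. Hence
$$\big|F_q(t)-\mathbb E[w^qe^u]\big|\le Me^{-\kappa t}.$$
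Also, $\mathbb Ee^u\ge1$ by Jensen's inequality. Put $\mu=\mathbb E[we^u]/\mathbb Ee^u$. For $t\ge\kappa^{-1}\log(2M)$ we get $F_0(t)\ge1/2$, and therefore
$$\big|\mathbb E[w\mid x_i=t]-\mu\big|\le Ce^{-\kappa t},\qquad \mathbb E[w^2\mid x_i=t]\le C,\qquad \mathbb P(x_i>t)\ge\tfrac14e^{-t}. \tag{12}$$

For large $N$, define $t_1<t_2<t_3$ so that the expected numbers of samples with $x_i$ above them are $2n$, $n/2$, and $n/4$. By (12), $t_1\ge\log(N/(8n))$. The log-density of $x_i$ is $1$-Lipschitz, so $t_3-t_2\ge\log2$.

By Chernoff's bounds, with probability at least $1-3e^{-n/32}$, at least $n$ samples exceed $t_1$, at most $3n/4$ exceed $t_2$, and at least $n/8$ exceed $t_3$. On this event, the selected values $X_1,\dots,X_n$ of $x_i$ all exceed $t_1$, and
$$Q=\sum_m(X_m-\bar X)^2=\frac1n\sum_{m<m'}(X_m-X_{m'})^2\ge\frac{n\log^22}{32}.$$

We have $\hat\theta-\theta=Q^{-1}\sum_m(X_m-\bar X)(w_m-\mu)$. Given all $N$ values of $x_i$, the $w_m$ are independent. By (12) and Cauchy–Schwarz, the conditional mean squared error on the above event is at most
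$$\frac{C(ne^{-2\kappa t_1}+1)}{Q}\le C'\Big(\big(n/N\big)^{2\kappa}+\frac1n\Big)\le C''N^{-2\nu}.$$
Markov's inequality completes the proof. $\square$

*Proof of Theorem 3.6(b).* Put
$$\epsilon=2N^{-\nu-\delta},\qquad\gamma=N^{-\delta/2},\qquad L=(1-2\nu)\log N,$$
and fix an integer $m\ge8/\delta$. We take $N$ large, and implied constants depend only on $r$ and $\delta$. We construct two models, with effects $0$ and $\epsilon$, whose $N$-sample laws have total variation distance $o(1)$. Le Cam's two-point bound then gives the claim.

*Step 1: construction.* The Laplace law is infinitely divisible with Lévy density $e^{-|t|}/|t|$. Split $\xi=\xi'+\xi''$ into independent symmetric parts carrying the jumps of size at most $L$ and above $L$. Then $\mathbb E[\xi''^2]=2(L+1)e^{-L}$, and $\xi'$ has characteristic function $e^\Lambda$, where
$$\Lambda(\zeta)=\int_{|t|\le L}(\cos\zeta t-1)\frac{e^{-|t|}}{|t|}\,dt\le0,\qquad|\Lambda^{(m+1)}|\le2\,m! .$$

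Let $\ell_0,\dots,\ell_m$ be the Lagrange polynomials for the points $0,\dots,m$, and put $\lambda_q=\ell_q(\epsilon/\gamma)-\ell_q(0)=O(\epsilon/\gamma)$. The interpolation remainder for $y\mapsto\Lambda(\zeta+y\gamma\eta)$ at $y=\epsilon/\gamma\in[0,1]$ gives
$$\Big|\Lambda(\zeta+\epsilon\eta)-\Lambda(\zeta)-\sum_q\lambda_q\Lambda(\zeta+q\gamma\eta)\Big|\le2\,m!\,(\gamma|\eta|)^{m+1}. \tag{13}$$

For $\theta\in\{0,\epsilon\}$, let $P_\theta$ be the law of
$$x_i=\xi+\sum_q\chi_q+g_1,\qquad x_j=\theta\xi+\sum_qq\gamma\chi_q+g_2+s_j .$$
All variables on the right are independent, $g_1$ and $g_2$ are standard Gaussian, and $s_j$ is standard Laplace. The variable $\chi_q$ has characteristic function $e^{\lambda_q^+\Lambda}$ if $\theta=0$ and $e^{\lambda_q^-\Lambda}$ if $\theta=\epsilon$. It is omitted if it vanishes, and is otherwise symmetric and unbounded. This is an acyclic SEM with hidden sources $\chi_q,g_1,g_2$ and effect $\theta$. In the notation of (6),
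$$u=\sum_q\chi_q+g_1,\qquad w=\sum_q(q\gamma-\theta)\chi_q-\theta g_1+g_2+s_j .$$

*Step 2: both models lie in $\mathcal P(r,M)$.* Since $(1+w^2)e^{|u|/r}\le16\cosh(w/2)\cosh(u/r)$, it suffices to bound the four expectations $\mathbb Ee^{\pm u/r\pm w/2}$. The factors from $g_1$, $g_2$, and $s_j$ are bounded in terms of $r$. Each $\chi_q$ appears with a coefficient $y$ satisfying $|y|\le1/r+m\gamma$. Using $\cosh x-1\le|x|e^{|x|}$ and $e^{\kappa L}=N^\nu$,
$$\log\mathbb Ee^{y\chi_q}\le2L\,|\lambda_q|\,|y|\,e^{(\kappa+m\gamma)L}=O(N^{-\delta/2}\log N).$$
These factors tend to one, so a constant $M_0(r)$ suffices for large $N$.

*Step 3: indistinguishability.* Let $P'$ be obtained from $P_\epsilon$ by replacing the term $\epsilon\xi$ in $x_j$ by $\epsilon\xi'$. Given all variables except $g_2$, this shifts a standard Gaussian by $\epsilon\xi''$. By the data-processing inequality,
$$N\,\mathrm{KL}(P_\epsilon\|P')\le N\epsilon^2(L+1)e^{-L}=4N^{-2\delta}(L+1)\to0 .$$

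The characteristic functions of $P_0$ and $P'$ share a factor of modulus at most $e^{-(\zeta^2+\eta^2)/2}$. Their remaining factors are exponentials of nonpositive numbers whose difference is bounded by (13). By Fourier inversion, the two densities differ uniformly by $O(\gamma^{m+1})=O(N^{-4})$.

Both laws have bounded second moments. Integrating over the disc of radius $N$ and applying Markov's inequality outside it gives $\mathrm{TV}(P_0,P')=O(N^{-2})$. With Pinsker's inequality,
$$\mathrm{TV}(P_0^{\otimes N},P_\epsilon^{\otimes N})\le N\,\mathrm{TV}(P_0,P')+\sqrt{N\,\mathrm{KL}(P_\epsilon\|P')/2}\to0 .\qquad\square$$
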